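# Model Reconstruction From Random Counterfactuals in High Dimensions: A Perspective From Log-Concavity

Claude

*Autonomous unpublished manuscript*

## Abstract

Dissanayake and Dutta reconstruct a classifier by intersecting the half-spaces that closest counterfactuals reveal at random queries. Their guarantees need a number of queries exponential in the dimension $d$. We study how far this can be improved when one decision region is a polytope with $k$ facets. If the favorable region is the polytope, their method reaches error $\varepsilon$ with $O(kd/\varepsilon)$ uniform queries, and a similar bound holds for every log-concave distribution. For Gaussian queries the dimension disappears: at any fixed acceptance rate, $O(k/\varepsilon)$ queries suffice, and no method improves on this by more than a constant factor. If instead the unfavorable region is a polytope of small probability $p$, the optimal number in high dimensions is $k/(p\varepsilon)$, up to logarithms. Finally, we construct polytopes and query distributions for which every closest counterfactual can be computed from the query and its label. Without a distributional assumption, reconstruction is therefore as hard as learning intersections of half-spaces from labels, which is cryptographically hard.

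## 1 Introduction

A counterfactual explanation shows a rejected applicant the nearest input that would have been accepted. It also discloses part of the decision boundary. Someone who only collects the explanations given to other applicants may thus be able to copy the model without choosing a single query.

Dissanayake and Dutta (2024) analyze this setting, with i.i.d. queries and *one-sided* counterfactuals, which are issued only after a rejection. For smooth convex boundaries they obtain error $O(n^{-2/(d-1)})$ from $n$ queries. For piecewise linear boundaries, they cover the boundary by grid cells and wait for a counterfactual in each cell. That bound is vacuous until $n$ reaches the number of cells, which is exponential in $d$. It also depends on the smallest probability of hitting a cell, whose characterization they leave open.

In this work, we ask how many random counterfactuals are really needed when the boundary is convex or concave and has $k$ linear pieces. The difficulty is that a counterfactual may land on a low-dimensional face, where it shows only a mixture of facet normals. An individual facet may be hit arbitrarily rarely. We show that log-concavity of the query distribution overcomes this difficulty, and that other distributions can make counterfactuals useless. Our contributions are as follows.

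**Polynomial guarantees in the original setting:** For uniform queries on $[0,1]^d$, the polytope approximation of Dissanayake and Dutta needs only $O(kd/\varepsilon)$ queries. The result extends to all log-concave distributions (Theorem 3.2).

**Dimension-free rates with lower bounds:** For Gaussian queries, convex boundaries take $\Theta(k/\varepsilon)$ queries at a fixed acceptance rate (Theorem 3.5). Concave boundaries with a small rejection rate $p$ cost a further factor $1/p$, up to logarithms (Theorem 3.6). The lower bounds apply to every reconstruction method.

**Counterfactuals that reveal nothing:** For worst-case query distributions, exact closest counterfactuals give no superpolynomial speed-up over labels. Over a wide range of $k$, they save at most a factor $O(\log k)$ in queries (Theorem 3.9).

***Related Works:*** Empirical attacks using counterfactuals include Aïvodji et al. (2020), Wang et al. (2022) and Zhao et al. (2026). Most guarantees since Dissanayake and Dutta (2024) require chosen queries. Khouna et al. (2025) treat axis-parallel trees, Otto et al. (2026) treat linear models, and Mansouri et al. (2025) treat rectangles and Boolean classes. Alavi Razavi Ravari et al. (2026) also allow random queries, with a single half-space as the target. We know of no earlier polynomial-time guarantee for general polytopes from random counterfactuals.

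Polytopes can be learned efficiently with chosen label queries (Kwek and Pitt, 1998). From random Gaussian labels, even one half-space needs $\Omega(d/\varepsilon)$ examples (Long, 1995), and the algorithm of Klivans et al. (2008) for $k$ half-spaces takes time $d^{O(\log k/\varepsilon^2)}$. The distribution-free problem is cryptographically hard (Klivans and Sherstov, 2009). On the geometric side, the rate $n^{-2/(d-1)}$ comes from Böröczky and Reitzner (2004). Our proof of Theorem 3.2 instead bounds a weighted version of the illumination body of Werner (1994).

## 2 Preliminaries

**Notations:** Inputs lie in a closed convex domain $K\subseteq\mathbb R^d$ that supports the query distribution $\mu$. A polytope, possibly unbounded, is an intersection of $k$ distinct half-spaces,

$$P=\{x: t_j(x)\le 0,\ j=1,\dots,k\},\qquad t_j(x)=a_j\cdot x-b_j,\quad \|a_j\|_2=1 .$$

We write $p=\mu(P)$ and $F_j=\{w\in P\cap K:t_j(w)=0\}$. The standard Gaussian measure is $\gamma$, and $K=\mathbb R^d$ whenever $\mu=\gamma$. Logarithms are natural and $u_+=\max(u,0)$. Unspecified constants are absolute unless $p$ is declared fixed.

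**Definition 2.1 (Convex and Concave Models).** A *convex model* has favorable region $P\cap K$. A *concave model* has the interior of $P$ as its unfavorable region.

**Problem Setting:** The user sees i.i.d. queries $x_1,\dots,x_n\sim\mu$ and their labels. Each rejected $x_i$ comes with its closest counterfactual $w_i$, the favorable point nearest to $x_i$ in Euclidean distance. The *error* of a surrogate is the $\mu$-probability that it disagrees with the target, that is, one minus its expected fidelity on reference data from $\mu$. A method *achieves error $\varepsilon$* on a class if, for each target in the class, its error is at most $\varepsilon$ with probability at least $3/4$. A constant surrogate has error $p$, so the case of interest is $\varepsilon\le p$.

**Definition 2.2 (Polytope Approximation, Dissanayake and Dutta, 2024).** For a convex model, the estimate of the favorable region is

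$$Q_n=K\cap\bigcap_{i:\ x_i\text{ rejected}}\{y:(x_i-w_i)\cdot(y-w_i)\le0\}.$$

For a concave model, the inequalities are reversed and $Q_n$ estimates the unfavorable region.

In both cases $Q_n$ is convex and contains $P\cap K$. Its error is $q_n=\mu(Q_n)-p$. It can be built and evaluated in $O(nd)$ arithmetic operations, without knowing $k$, $p$ or $\mu$.

**Background on Log-Concave Measures:** We call $\mu$ log-concave if it has a log-concave density $f$. We take $f$ upper semicontinuous. It then attains its maximum, vanishes outside $K$, and decays at least exponentially. We use three known facts.

1. (Prékopa, 1973.) For Borel sets $A,B$ and $0<\theta<1$, we have $\mu((1-\theta)A+\theta B)\ge\mu(A)^{1-\theta}\mu(B)^\theta$. Hence $h\mapsto\mu(Q\cap\{t_j\le h_j\ \forall j\})$ is log-concave for convex $Q$. Marginals of $\mu$ are log-concave.
2. (Nazarov, 2003; see Chernozhukov et al., 2017.) For arbitrary offsets $b_j$ and $\delta>0$,
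$$\gamma\{t_j\le\delta\ \forall j\}-\gamma\{t_j\le0\ \forall j\}\le\Gamma\delta,\qquad \Gamma=\sqrt{2\log k}+2 .$$
3. Let $\varphi$ and $\bar\Phi$ be the standard normal density and tail. The Mills ratio $R(b)=\bar\Phi(b)/\varphi(b)=\int_0^\infty e^{-br-r^2/2}\,dr$ is decreasing. For $b\ge0$, we have $R(b)\ge1/(1+b)$ and $\bar\Phi(b)\le\frac12e^{-b^2/2}$.

## 3 Main Results

We begin with general log-concave queries, then obtain the optimal rates for Gaussian queries, and finally drop all distributional assumptions. Proofs are in Appendix A.

### 3.1 Convex decision boundaries and log-concave queries

Let $s_j=\int_{F_j}f\,d\sigma$, where $\sigma$ is $(d-1)$-dimensional area. The following log-concave form of Minkowski's first inequality says that facets of small weight can be moved far at little cost.

**Lemma 3.1.** *If $\mu$ is log-concave and $p>0$, then for all $h_1,\dots,h_k\ge0$,*

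$$\mu\{t_j\le h_j\ \forall j\}\le p\exp\Big(\frac1p\sum_j s_jh_j\Big).$$

Thus most rejected points $y$ have $s_jt_j(y)$ reasonably large for some $j$. Any query in the pyramid with base $F_j$ and apex $y$ removes $y$ from the surrogate, wherever its counterfactual lands.

**Theorem 3.2.** *Let the target be a convex model with $p>0$.*

*(a) If $\mu$ is uniform on a convex body, such as $[0,1]^d$, then for $n>kd/p$,*

$$\mathbb E[q_n]\le\frac{kd}{n-kd/p}.$$

*(b) If $\mu$ is log-concave, $0<\eta<1$ and $D=3d+2\log(1/\eta)$, then for $n>kD/p$,*

$$\mathbb E[q_n]\le\eta+\frac{kD}{n-kD/p}.$$

By Markov's inequality, error $\varepsilon\le p$ is achieved with $O(kd/\varepsilon)$ queries in case (a), and with $O(k(d+\log\frac1\varepsilon)/\varepsilon)$ queries in case (b).

**Remark 3.3 (Extensions).** The proof uses only that $Q_n$ is convex, contains the favorable region, and contains no rejected query. It therefore covers any differentiable convex cost $c(x,\cdot)$ that is minimized only at $x$, using the half-spaces $\{y:\nabla_wc(x_i,w_i)\cdot(y-w_i)\ge0\}$.

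For the Euclidean cost with $K=\mathbb R^d$, the problem depends only on the marginal of $\mu$ on the span of the $a_j$. In that case $d$ can be replaced by $\min(d,k)$ in (b).

### 3.2 Convex decision boundaries and Gaussian queries

A query in the prism $\{w+ra_j:w\in F_j,\ r>0\}$ has counterfactual $w$ and reveals the $j$th half-space exactly. Since $\|w+ra_j\|^2=\|w\|^2+2rb_j+r^2$, this prism has Gaussian measure

$$v_j=s_jR(b_j).\tag{1}$$

Some $v_j$ may be tiny, so we track the mass that each query removes from the current surrogate. The next lemma connects that mass to Lemma 3.1 without any dependence on $d$ or $k$.

**Lemma 3.4.** *Let $Q$ be convex with $\gamma(Q)\ge p>0$. For every unit vector $a$ and every $b\in\mathbb R$,*

$$\int_Q(a\cdot x-b)_+\,d\gamma\le18\log(e/p)\,R(b)\,\gamma(Q\cap\{a\cdot x>b\}).$$

**Theorem 3.5.** *(a) Let $\mu=\gamma$, and let the target be a convex model with $p>0$. Put $A=108\,k\log(e/p)$ and $n_0=\lceil(A/p)\log(1/p)\rceil$. In every dimension, for $n>n_0$,*

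$$\mathbb E[q_n]\le\frac{A}{n-n_0}.$$

*(b) Let $d\ge k$ and $\varepsilon\le1/16$, and let $\mu$ be $\gamma$ or uniform on $[0,1]^d$. Every method that achieves error $\varepsilon$ on convex models with at most $k$ half-spaces and $\mu(P)\ge1/2$ needs more than $k/(64\varepsilon)$ queries.*

If the acceptance rate is bounded below by a fixed constant at most $1/2$, the Gaussian query complexity for $d\ge k$ is therefore $\Theta(k/\varepsilon)$, with no logarithmic factor. For any $p\ge\varepsilon$, it is $O\big((k/\varepsilon)\log^2(e/p)\big)$.

### 3.3 Concave decision boundaries and Gaussian queries

Dissanayake and Dutta (2024, Remark 3.3) argue informally that concave boundaries need denser queries. For a concave model, almost every counterfactual reveals a facet exactly. However, a thin rejected region can send nearly all of them to the same two facets.

**Theorem 3.6.** *Let $\mu=\gamma$ and $\ell=\log(ek/\varepsilon)$. There are absolute constants $c,C>0$ such that the following hold.*

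*(a) For a concave model with $p\ge\varepsilon$, in every dimension, the polytope approximation achieves error $\varepsilon$ once*

$$n\ge\frac{Ck\ell^2}{p\,\varepsilon}.$$

*(b) Let $k\ge3$, $\ 200\varepsilon\le p\le1/(12\sqrt\ell)$ and $d\ge Ck(\log k+1/\varepsilon)$. Every method that achieves error $\varepsilon$ on concave models with $k$ half-spaces and $\gamma(P)\ge p$ needs*

$$n\ge\frac{ck}{p\,\varepsilon\sqrt\ell}.$$

**Remark 3.7 (The Cost of One-Sidedness).** Taking $p$ of order $\varepsilon$ gives a quadratic separation, up to logarithms: $k/\varepsilon$ queries for convex models and $k/\varepsilon^2$ for concave ones. If accepted queries also received their nearest boundary point, Theorem 3.5(a) would apply to concave models too. The factor $1/p$ is thus caused by one-sidedness.

### 3.4 Beyond log-concave queries

We now place the queries so that every counterfactual lands on a vertex whose position is known in advance. At that vertex, known facets mask the normal of the unknown one.

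Fix an integer $N\ge1$ and a number $W\ge1$. Set $\alpha=1/(2N)$ and $\kappa=\alpha/(4W)$. Given affine functions $g_1,\dots,g_m$ on $\mathbb R^N$ with $|\partial_ig_j|\le W$, define

$$P_g=\big\{(y,z)\in\mathbb R^N\times\mathbb R:\ |y_i|\le1+2\alpha z\ \ \forall i,\quad z\le\kappa g_j(y)\ \ \forall j\big\}.$$

For $x\in\{\pm1\}^N$, define the query $\iota(x)=(x,0)+\frac\kappa2(\alpha x,1)$.

**Lemma 3.8.** *Suppose that $g_j(x)\in\{0\}\cup[1,\infty)$ for every $j$. If no $g_j(x)$ is zero, then $\iota(x)\in P_g$. Otherwise $\iota(x)\notin P_g$, and its closest point in $P_g$ is $(x,0)$.*

All these queries and counterfactuals lie in $[-2,2]^{N+1}$. After rescaling, the construction fits the domain $[0,1]^{N+1}$.

**Theorem 3.9.** *Consider convex models on $[0,1]^d$ with arbitrary query distributions.*

*(a) Suppose some method achieves error $\varepsilon$ for every distribution in time polynomial in $d$, $k$, $1/\varepsilon$ and the bit lengths of the model and data. It may output any efficiently evaluable surrogate. Then intersections of half-spaces on $\{0,1\}^r$ are PAC learnable in polynomial time from labels alone.*

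*(b) If $4d\le k\le2^{d/2-1}$ and $\varepsilon\le1/8$, there is a distribution under which every method needs $\Omega(kd/\varepsilon)$ queries to achieve error $\varepsilon$.*

Klivans and Sherstov (2009) show that the conclusion of (a), even for $r^\beta$ half-spaces with any fixed $\beta>0$, gives a polynomial-time algorithm for the $\tilde O(r^{1.5})$-unique shortest vector problem in $r$-dimensional lattices. For comparison with (b), labels alone suffice with $O(kd\log k/\varepsilon)$ examples (Blumer et al., 1989; Hanneke, 2016).

## 4 Conclusion

For convex polytopes and log-concave queries, the exponential dependence on dimension in earlier guarantees can be removed without changing the reconstruction method. Under Gaussian queries that method is optimal for convex boundaries at a fixed acceptance rate, and nearly optimal for concave ones at small rejection rates. Under a standard lattice assumption, no efficient method works for all query distributions.

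**Limitations and Future Work:** On the cube, our bounds leave a gap between $k/\varepsilon$ and $kd/\varepsilon$. We have not determined the optimal powers of $\log(e/p)$ in Theorem 3.5 or of $\ell$ in Theorem 3.6. The upper bounds concern fidelity rather than exact recovery, and they assume exactly optimal counterfactuals. They do not cover boundaries that are neither convex nor concave.

**Broader Impact:** Refusing crafted queries does not protect an acceptance rule made of linear criteria. Under log-concave data, the explanations issued to ordinary applicants already suffice to copy it.

## A Proof of Theoretical Results

### A.1 Proof of Lemma 3.1

Let $P_\theta=\{t_j\le\theta h_j\ \forall j\}$ and $G(\theta)=\mu(P_\theta)$. Each point of $P_\theta\setminus P$ satisfies $0<t_j\le\theta h_j$ for some $j$. Therefore

$$\frac{G(\theta)-p}{\theta}\le\sum_j\int_0^{h_j}\int_{\{t_j=0\}}(f\mathbf 1_{P_\theta})(w+\theta ra_j)\,d\sigma(w)\,dr .$$

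Since $P$ is closed and $f$ is upper semicontinuous, the upper limit of the integrand as $\theta\downarrow0$ is at most $f(w)\mathbf 1_P(w)$. The exponential decay of $f$ supplies an integrable majorant. By the reverse Fatou lemma, the upper limit of the right side is at most $\sum_js_jh_j$.

Since $G$ is log-concave, for $0<\theta\le1$ we have

$$\log\frac{G(1)}p\le\frac1\theta\log\frac{G(\theta)}p\le\frac{G(\theta)-p}{\theta p}.$$

Letting $\theta\downarrow0$ completes the proof. ∎

### A.2 Proof of Theorem 3.2

Fix $y\notin P$ with $f(y)>0$, and put $L(y)=\log(\max f/f(y))$. For $j$ with $t_j(y)>0$, consider the pyramid

$$\Delta_j(y)=\{(1-\theta)w+\theta y:\ w\in F_j,\ 0<\theta<1\}.$$

Its points have $t_j>0$, so they are all rejected. If $y\in Q_n$, convexity gives $\Delta_j(y)\subseteq Q_n$. Since $Q_n$ contains no rejected query, no query can then have fallen in $\Delta_j(y)$.

By log-concavity,

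$$f((1-\theta)w+\theta y)\ge f(w)^{1-\theta}f(y)^\theta\ge f(w)e^{-\theta L(y)}\ge f(w)(1-\theta)^{L(y)}.$$

The parametrization by $(\theta,w)$ has Jacobian $t_j(y)(1-\theta)^{d-1}$. Hence

$$\mu(\Delta_j(y))\ge s_jt_j(y)\int_0^1(1-\theta)^{d-1+L(y)}\,d\theta=\frac{s_jt_j(y)}{d+L(y)}.$$

Put $Z(y)=\max_js_jt_j(y)_+$. We have shown that

$$\mathbb P[y\in Q_n]\le e^{-nZ(y)/D}\quad\text{whenever }d+L(y)\le D .$$

Apply Lemma 3.1 with $h_j=\delta/s_j$, letting $h_j\to\infty$ when $s_j=0$. This gives $\mu\{y\notin P:Z(y)\le\delta\}\le p(e^{k\delta/p}-1)$. Consequently, for $n>kD/p$,

$$\int_{P^c}e^{-nZ/D}\,d\mu=\int_0^\infty\frac nD\,e^{-n\delta/D}\,\mu\{y\notin P:Z(y)\le\delta\}\,d\delta\le\frac{kD}{n-kD/p}.$$

By Fubini's theorem,

$$\mathbb E[q_n]\le\mu\{d+L>D\}+\frac{kD}{n-kD/p}.$$

For (a), $L=0$ on the support, so we take $D=d$.

For (b), let $y_0$ maximize $f$. Then

$$\int e^{L/2}\,d\mu=\int\sqrt{f(y)f(y_0)}\,dy\le\int f\Big(\frac{y+y_0}2\Big)\,dy=2^d .$$

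Markov's inequality gives $\mu\{L>2d+2\log(1/\eta)\}\le2^de^{-d}\eta\le\eta$. ∎

### A.3 Proof of Lemma 3.4

Let $S(r)=\gamma(Q\cap\{a\cdot x>r\})/\gamma(Q)$, which is nonincreasing and log-concave. Put $B=\sqrt{2\log(e/p)}\ge\sqrt2$. We must show that $\int_b^\infty S\le9B^2R(b)S(b)$.

First, $S(-B)\ge1-\bar\Phi(B)/p\ge1/2$. For $r\ge2B$ we have $1/p\le e^{r^2/8}$, and so

$$S(r)\le\frac{e^{-r^2/2}}{2p}\le e^{-3r^2/8}\,S(-B).$$

The interval $[-B,r]$ has length at most $3r/2$. Log-concavity therefore gives $S(r+h)\le S(r)e^{-rh/4}$ for $h\ge0$. Thus

$$\int_r^\infty S\le\frac{4S(r)}r\qquad(r\ge2B).\tag{2}$$

If $b\ge2B$, the claim follows from (2), since $4/b\le8/(1+b)\le8R(b)$.

If $b<2B$, split the integral at $2B$. By (2),

$$\int_b^\infty S\le\Big(2B-b+\frac2B\Big)S(b)\le(3B-b)S(b).$$

For $0\le b<2B$, the bound $R(b)\ge1/(3B)$ finishes the proof. For $b<0$, we have $R(b)\ge R(0)\ge1$. Also $R(b)\ge|b|$, because the integrand defining $R(b)$ is at least $1$ on $[0,|b|]$. Hence $3B-b\le(3B+1)R(b)\le9B^2R(b)$. ∎

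### A.4 Proof of Theorem 3.5

**Part (a).** Condition on $Q_i=Q$, and suppose that $q=q_i>0$. The prisms in (1) are disjoint, because a query determines the half-space it reveals. A query in the $j$th prism removes $Q\cap\{t_j>0\}$. By (1) and Lemma 3.4,

$$\mathbb E[q_i-q_{i+1}\mid Q_i=Q]\ge\sum_jv_j\,\gamma(Q\cap\{t_j>0\})\ge\frac1{18\log(e/p)}\sum_js_j\int_Q(t_j)_+\,d\gamma.\tag{3}$$

Choose

$$h_j=\frac{2k}q\int_Q(t_j)_+\,d\gamma .$$

Markov's inequality gives $\gamma(Q\cap\{t_j>h_j\})\le q/(2k)$, and this also holds when $h_j=0$. Since $\gamma(Q)=p+q$, we get $\gamma\{t_j\le h_j\ \forall j\}\ge p+q/2$. Lemma 3.1 and the inequality $\log(1+u)\ge u/(1+u)$ now give

$$\sum_js_jh_j\ge p\log\Big(1+\frac q{2p}\Big)\ge\frac{pq}{2p+q}.$$

So the right side of (3) is at least $3pq^2/(A(2p+q))$. The resulting bound is trivial for $q=0$, and it is convex in $q$. By Jensen's inequality, $u_i=\mathbb E[q_i]$ satisfies

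$$u_{i+1}\le u_i-\frac{3p\,u_i^2}{A(2p+u_i)}.$$

While $u_i\ge p$, this gives $u_{i+1}\le(1-p/A)u_i$. Since $u_0\le1$ and the sequence is nonincreasing, $u_{n_0}\le p$.

From then on $u_{i+1}\le u_i-u_i^2/A$. Unless $u_{i+1}=0$, this implies $1/u_{i+1}\ge1/u_i+1/A$. Hence $u_n\le A/(n-n_0)$. ∎

For part (b) we use a standard unseen-mass argument, in the style of Ehrenfeucht et al. (1989).

**Lemma A.1.** *Let the targets be indexed by $\omega\in\{0,1\}^V$. Suppose there are sets $E_j\subseteq Z_j$, with the $E_j$ disjoint, $\mu(Z_j)\le\tau$ and $\mu(E_j)\ge\tau/2$. Suppose that the label on $E_j$ is $\omega_j$, and that responses to queries outside $Z_j$ do not depend on $\omega_j$. If $n\le1/(8\tau)$, no method achieves error $V\tau/8$.*

*Proof.* Draw $\omega$ uniformly. Let $U$ be the set of $j$ for which no query falls in $Z_j$. Then $\mathbb E[V-|U|]\le V/8$, so $|U|>V/2$ with probability at least $3/4$.

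Given the data and the surrogate, the bits $(\omega_j)_{j\in U}$ are uniform. Flipping all of them complements the labels on $\bigcup_{j\in U}E_j$. So with conditional probability at least $1/2$, the surrogate errs on at least half the mass of this union. Its error thus exceeds $V\tau/8$ with probability at least $3/8>1/4$. ∎

**Part (b).** Put $\tau=8\varepsilon/k$, and choose $b$ so that each coordinate exceeds $b$ with probability $\tau$. For $\omega\in\{0,1\}^k$, impose $x_j\le b$ exactly when $\omega_j=0$. Every such target has $\mu(P)\ge1-k\tau\ge1/2$. Its closest counterfactual lowers the violating coordinates to $b$.

Let $Z_j=\{x_j>b\}$ and $E_j=Z_j\setminus\bigcup_{i\ne j}Z_i$. Then $\mu(E_j)=\tau(1-\tau)^{k-1}\ge\tau/2$, and Lemma A.1 applies with $V=k$. ∎

### A.5 Proof of Theorem 3.6

**Part (a).** A rejected query $x$ has counterfactual $x-t_j(x)a_j$, where $j$ maximizes $t_j(x)$. It therefore reveals the $j$th half-space. Ties have probability zero.

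Let $\pi_j$ be the probability that one query reveals half-space $j$. Let $J$ be the set of half-spaces still unrevealed after $n$ queries, and put $V=\sum_{j\in J}\pi_j$. Then

$$\mathbb E[V]=\sum_j\pi_j(1-\pi_j)^n\le k/n .$$

By Markov's inequality, it suffices to show that $q_n>\varepsilon$ implies $V\ge c'p\varepsilon/\ell^2$ for an absolute constant $c'>0$. Assume $q_n>\varepsilon$, and put $g=\max_{j\in J}t_j$.

*Step 1: selecting a scale.* Define

$$T=\sqrt{2\log(4k/\varepsilon)},\qquad \Omega=\{x:|a_j\cdot x|\le T\ \forall j\},\qquad r_0=\frac{\varepsilon}{4\Gamma}.$$

Then $\gamma(\Omega^c)\le\varepsilon/4$. In particular $P$ meets $\Omega$, so every $b_j\ge-T$ and $g\le2T$ on $\Omega$. Nazarov's inequality gives $\gamma(Q_n\cap\{0<g\le r_0\})\le\varepsilon/4$. Hence $Q_n\cap\Omega\cap\{r_0<g\le2T\}$ has measure at least $\varepsilon/2$.

Let $H=\lceil\log_2(2T/r_0)\rceil$. By dyadic decomposition, there is $r\in[r_0,2T]$ such that

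$$Y=Q_n\cap\Omega\cap\{r<g\le2r\}\quad\text{satisfies}\quad\gamma(Y)\ge\frac{\varepsilon}{2H}.$$

*Step 2: moving away from the revealed facets.* By Nazarov's inequality, the set

$$X=\Omega\cap\{t_j\le-p/(4\Gamma)\ \forall j\}$$

has measure at least $p-p/4-\varepsilon/4\ge p/2$. Put

$$\theta=\frac r{4T}\le\frac12,\qquad\rho=\frac{\theta p}{4\Gamma},\qquad Y'=(1-\theta)Y+\theta X .$$

Prékopa's inequality gives $\gamma(Y')\ge\min(\gamma(Y),\gamma(X))\ge\varepsilon/(2H)$.

On $Y'$ we have $t_i\le-\rho$ for all $i\notin J$, and $g\le2r$ by convexity. Moving from $y\in Y$ to $(1-\theta)y+\theta x$, with $x\in X$, changes each $t_j$ by at most $2T\theta=r/2$. Thus $g>0$ on $Y'$.

*Step 3: applying log-concavity.* Define

$$G(u)=\gamma\{t_i\le-\rho\ \forall i\notin J,\ \ g\le u\}.$$

This function is log-concave. Step 2 shows that

$$p/2\le G(-\rho)\le G(0)\le p,\qquad G(2r)\ge G(0)+\frac\varepsilon{2H}.$$

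A point counted by $G(0)-G(-\rho)$ lies in $P$ and has its largest $t_j$ at an index in $J$. So $G(0)-G(-\rho)\le V$. Combining these facts,

$$\frac{2V}p\ge\log\frac{G(0)}{G(-\rho)}\ge\frac\rho{2r}\log\frac{G(2r)}{G(0)}\ge\frac\rho{2r}\cdot\frac{\varepsilon}{4Hp}.$$

Since $\rho/r=p/(16\Gamma T)$, we obtain $V\ge p\varepsilon/(256\,\Gamma TH)$. Finally, $\Gamma TH=O(\ell^2)$. ∎

**Part (b).** *Step 1: the targets.* Put

$$m=k-2,\qquad\rho=4p,\qquad\tau=\frac{100\varepsilon}{pm}\le\frac1{2m}.$$

Let $b\ge0$ satisfy $\bar\Phi(b)=\tau$. Then $1+b\le3\sqrt\ell$, and so $\rho(1+b)\le1$.

Let $M=\lceil16me^{1/\varepsilon}\rceil$. Choose a set $\mathcal A$ of $M$ unit vectors in $\mathbb R^D$ whose pairwise inner products lie in $[-\frac12,\frac12]$. By Hoeffding's inequality, normalized random sign vectors give such a set with $D=O(\log M)$.

Write inputs as $(x_0,z_1,\dots,z_m)\in\mathbb R\times(\mathbb R^D)^m$. The hypothesis on $d$ allows this, and any further coordinates are ignored. For $a\in\mathcal A^m$, define

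$$P_a=\{|x_0|\le\rho,\ \ a_j\cdot z_j\le b\ \ \forall j\}.$$

The slab $\{|x_0|\le\rho\}$ has measure between $\rho/2$ and $\rho$. Since $(1-\tau)^m\ge1/2$, we have $\gamma(P_a)\ge p$.

Choose greedily a code $\mathcal C\subseteq\mathcal A^m$ with pairwise Hamming distance at least $m/2$. Each choice excludes at most $2^mM^{m/2}$ words. Hence $|\mathcal C|\ge2^{-m}M^{m/2}\ge M^{m/4}$.

*Step 2: separation.* Suppose $a_j\ne a_j'$. Write

$$U=a_j\cdot z_j,\qquad a_j'\cdot z_j=\lambda U+\sqrt{1-\lambda^2}\,U',$$

where $|\lambda|\le1/2$ and $U,U'$ are independent standard normals. If $b<U\le b+1$ and $U'\le-1$, then $a_j'\cdot z_j\le b$. Log-concavity of $\bar\Phi$ gives $\bar\Phi(b+1)/\bar\Phi(b)\le2\bar\Phi(1)$. Therefore

$$\mathbb P[a_j\cdot z_j>b\ge a_j'\cdot z_j]\ge\tau\,(1-2\bar\Phi(1))\,\bar\Phi(1)\ge\tau/10 .$$

The blocks remain independent conditionally on $P_{a'}$. So for distinct $a,a'\in\mathcal C$,

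$$\gamma(P_{a'}\setminus P_a)\ge p\big(1-(1-\tau/10)^{m/2}\big)\ge\frac{pm\tau}{40}>2\varepsilon .$$

A surrogate with error at most $\varepsilon$ thus identifies $a$. Draw $a$ uniformly from $\mathcal C$. By Fano's inequality and $\log M\ge200$, achieving error $\varepsilon$ requires

$$I(a;\text{data})\ge\tfrac34\log|\mathcal C|-\log2\ge\tfrac18\,m\log M.\tag{4}$$

*Step 3: information per query.* A query outside the slab is always accepted. A query inside it has one of three outcomes: it is accepted, it is moved to the boundary of the slab, or it is moved to a facet $a_j\cdot z_j=b$. Given the query, each of the first two outcomes determines the response. The third leaves at most $mM\le M^2$ possibilities.

The third outcome requires $|x_0|<\rho$ and $b-\rho\le a_j\cdot z_j<b$ for some $j$. Since $1/R\le1+b$ on $(-\infty,b]$, we have $\bar\Phi(b-\rho)\le\tau e^{\rho(1+b)}$. The probability $\pi$ of this outcome therefore satisfies

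$$\pi\le\rho\,m\tau\,(e^{\rho(1+b)}-1)\le2\rho^2(1+b)\,m\tau=O(p\varepsilon\sqrt\ell).$$

The conditional entropy of a response given its query is thus at most

$$\rho\log3+2\pi\log M=O(p\varepsilon\sqrt\ell\,\log M),$$

where we used $\varepsilon\log M\ge1$. The queries are independent of $a$, so $I(a;\text{data})$ is at most $n$ times this bound. Comparing with (4) gives $n=\Omega\big(k/(p\varepsilon\sqrt\ell)\big)$. ∎

### A.6 Proof of Lemma 3.8

The point $\iota(x)$ has $y=(1+\alpha\kappa/2)x$ and $z=\kappa/2$. It satisfies $|y_i|<1+2\alpha z$ for all $i$. Moreover,

$$|g_j(y)-g_j(x)|\le\tfrac12\alpha\kappa NW=\alpha/16<\tfrac12 .$$

If every $g_j(x)\ge1$, then $z<\kappa g_j(y)$ for all $j$, so $\iota(x)\in P_g$.

Suppose instead that $g_j(x)=0$. All the values $g_{j'}(x)$ are nonnegative, so $(x,0)\in P_g$. At this point the constraints $z\le\kappa g_j(y)$ and $x_iy_i\le1+2\alpha z$ are tight. Their outer normals are

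$$\nu_0=(-\kappa\nabla g_j,\,1),\qquad\nu_i=(x_ie_i,\,-2\alpha)\quad(1\le i\le N).$$

Set

$$\lambda_0=\frac{1+2\alpha^2N}{1-2\alpha\kappa\,x\cdot\nabla g_j},\qquad\lambda_i=\alpha+\lambda_0\kappa\,x_i\,\partial_ig_j .$$

Direct substitution gives $\sum_{i=0}^N\lambda_i\nu_i=(\alpha x,1)$.

We have $2\alpha^2N=\alpha\le1/2$ and $|2\alpha\kappa\,x\cdot\nabla g_j|\le\alpha/4\le1/8$. Thus $0<\lambda_0<2$ and $\lambda_i\ge\alpha-2\kappa W=\alpha/2>0$. So $\iota(x)-(x,0)$ is a nonzero vector in the normal cone of $P_g$ at $(x,0)$. It follows that $\iota(x)$ lies outside $P_g$ and projects to $(x,0)$. ∎

### A.7 Proof of Theorem 3.9

**Part (a).** Consider an intersection of $k'$ half-spaces on $\{0,1\}^r$. A point $\xi$ is negative exactly when one of $k'$ integer forms

$$S(\xi)=\sum_{i=0}^rc_i\xi_i,\qquad\xi_0=1,$$

is at least $1$. We may assume $|c_i|<2^L$ for a known $L=O(r\log r)$ (Muroga, 1971).

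*From inequalities to equations.* Hansen and Podolskii (2010) showed that a threshold function is a union of polynomially many exact threshold functions. We include the short version that we need. For $0\le h\le L$, let

$$S_h(\xi)=\sum_{i=0}^r\lfloor c_i/2^h\rfloor\,\xi_i .$$

Then $S_0=S$, $\ S_L\le0$, and $2S_{h+1}\le S_h\le2S_{h+1}+r+1$. If some $S_h\ge1$, then $S\ge1$. Conversely, if $S\ge1$, the largest $h$ with $S_h\ge1$ satisfies $h<L$ and $S_h\le r+1$. Hence

$$S(\xi)\ge1\iff(S_h(\xi)-u)^2=0\ \text{ for some }0\le h<L\text{ and }u\in\{1,\dots,r+1\}.$$

*From equations to facets.* Put $\zeta_i=2\xi_i-1$, and define

$$x(\xi)=(\zeta_i\zeta_{i'})_{0\le i<i'\le r}\in\{\pm1\}^N,\qquad N=r(r+1)/2 .$$

Since $\zeta_0=1$, each $S_h-u$ is a linear form in $\zeta_0,\dots,\zeta_r$. Its coefficients are at most $(r+1)2^{L+1}$ in absolute value. Since $\zeta_i^2=1$, its square is an affine function of $x(\xi)$ whose partial derivatives are bounded by $W=(r+1)^22^{2L+3}$.

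Take these $m=k'L(r+1)$ affine functions as the $g_j$. At $x(\xi)$ they take nonnegative integer values, and one of them vanishes exactly when $\xi$ is negative. The polytope $P_g$ has dimension $N+1$, at most $2N+m$ half-spaces, and polynomial bit length.

*The simulation.* Given a labeled example $\xi$, form the query $\iota(x(\xi))$ with the same label. If the label is negative, attach the counterfactual $(x(\xi),0)$. This requires no knowledge of the target beyond $r$ and $L$. By Lemma 3.8, it reproduces the true response of the convex model $P_g$ exactly.

Rescale these data to the unit cube and run the assumed method. Composing its surrogate with the same embedding gives a hypothesis on $\{0,1\}^r$ with the same error. Repetition and validation amplify the success probability, which yields a polynomial-time PAC learner. ∎

**Part (b).** Let $r=\lfloor(d-1)/2\rfloor$, $N=2r$, $W=1$ and $m=k-4r$. The hypotheses give $k/2\le m\le2^r$. If $d$ is even, one coordinate is left unused.

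Fix distinct addresses $u_1,\dots,u_m\in\{\pm1\}^r$, and write $x=(x',x'')\in\{\pm1\}^r\times\{\pm1\}^r$. For $\omega\in\{0,1\}^{m\times r}$, put

$$g_j(x)=\frac{r-u_j\cdot x'}2+\sum_{i=1}^r\omega_{ji}\,\frac{1-x''_i}2 .$$

These functions take nonnegative integer values on $\{\pm1\}^N$.

Let $x^{ji}=(u_j,\mathbf 1-2e_i)$. Then $g_j(x^{ji})=\omega_{ji}$, and $g_{j'}(x^{ji})\ge1$ for $j'\ne j$. By Lemma 3.8, the query $\iota(x^{ji})$ has label $\omega_{ji}$, and its response depends on no other bit.

Give each of these $mr$ queries mass $\tau=8\varepsilon/(mr)$. Put the remaining mass on $\iota(u_1,\mathbf 1)$, whose response is the same for all $\omega$. Apply Lemma A.1 with $E_{ji}=Z_{ji}=\{\iota(x^{ji})\}$. It shows that more than $mr/(64\varepsilon)=\Omega(kd/\varepsilon)$ queries are needed. ∎
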